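# Implicit Regularization in Deep Learning Can Generalize Exponentially Better Than Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Norms are known not to describe the implicit regularization of gradient descent exactly. This leaves open whether they account for the generalization it produces. We show that they can fall short by an exponential factor. We study shallow and deep tensor factorizations of arbitrary width, which correspond to a class of non-linear convolutional networks. For vanishing positive initialization and a broad family of training sets, we determine the limit of gradient flow: it minimizes rank first, and Frobenius norm second. Consequently, gradient flow exactly recovers any positive rank one function of $N$ binary variables from $N+1$ random examples. On a simple family of such functions, exact recovery by norm minimization requires $e^{\Omega(N)}$ examples, *whatever the norm*. If the norm is invariant to renaming input symbols, $e^{\Omega(N)}$ examples are needed even to improve noticeably on predicting zero.

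## 1 Introduction

Overparameterized neural networks can fit their training data in many ways, yet gradient descent tends to select a fit that generalizes. The classical explanation, borrowed from linear regression, is that it selects a predictor of small norm. Gunasekar et al. [1] conjectured this for matrix factorization, and Arora et al. [2] argued against it. Razin and Cohen [3] then constructed a $2$-by-$2$ matrix completion problem on which gradient flow sends every norm to infinity while approaching low rank. Supported by experiments with tensor factorization, they hypothesized that rank may be the key to generalization in non-linear networks as well.

Their counterexample has no ground truth and no test error. It is compatible with the view that some norm explains generalization, and that departures from it are harmless artifacts. Two questions therefore remain.

**Question 1.** *Does gradient flow over a deep non-linear network provably end at a solution of minimal rank, and if so, at which one?*

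**Question 2.** *Does this let it generalize from far fewer examples than minimization of any norm?*

We answer both questions in the models proposed in [3], namely tensor factorization and its hierarchical extension, under vanishing positive initialization.

For Question 1, we prove that gradient flow converges to the non-negative rank one interpolant of minimal Frobenius norm (Theorem 1). For deep networks, this covers arbitrary positive labels on linearly independent inputs. It also covers much larger samples from a positive rank one ground truth. The limit does not depend on depth, widths or pooling geometry.

For Question 2, consider the targets $f_z(x)=2^{-\mathrm{dist}(x,z)}$ on the $N$-dimensional cube, where $\mathrm{dist}$ is Hamming distance and $z$ is unknown. With uniformly random examples, we obtain the following.

| Learning rule | Goal | Examples |
|---|---|---|
| Gradient flow, shallow or deep, any widths | exact recovery | $N+1$ suffice |
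| Minimizing any fixed norm | exact recovery | $e^{\Omega(N)}$ needed |
| Minimizing any symmetric norm, even approximately | relative error below $0.99$ | $e^{\Omega(N)}$ needed |

The norm may be designed with full knowledge of the target family and the input distribution. The lower bounds also hold for quasi-norms with a bounded constant. They arise because the entries that dominate such a target are exponentially larger than every label in the sample. Gradient flow extrapolates to these entries, and minimizers of symmetric norms cannot.

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 analyzes gradient flow, Section 5 gives the lower bounds, and Section 6 summarizes. Complete proofs are in Appendix A.

## 2 Related work

Following [3], Li et al. [4] related matrix factorization to greedy low rank learning. Vardi and Shamir [5] and Dauber et al. [6] ruled out implicit regularizers in certain ReLU and stochastic convex problems, respectively. Sample complexity gaps between neural networks and kernel methods are well known (e.g. [7, 8]), but they concern Hilbert space norms. Other works show that uniform convergence bounds can be vacuous [9, 10]. Our lower bounds concern the actual error of norm minimizers, and apply to all norms.

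The closest work on tensor factorization is that of Razin, Maman and Cohen. In [11] they showed, for Huber loss and a balanced initialization with a dominant component, that gradient flow tracks a rank one trajectory. Recovery follows there under the *assumption* that all rank one trajectories converge uniformly to the solution. In [12] they introduced the local components of a hierarchical factorization, which we use, and showed that these are learned incrementally. For fully observed orthogonally decomposable targets, Ge et al. [13] analyzed a modified flow, and Yarotsky et al. [14] obtained the entire limiting trajectory of the ordinary one. We assume nothing about trajectories, and observe as few as $N+1$ of $2^N$ entries.

Dedicated algorithms can complete rank one tensors by taking logarithms [15, 16]. Our point is that an unconstrained network trained with square loss does equally well.

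We borrow several proof ideas:

- Comparing blow-up times of a homogeneous flow appears in [11, 14], and directional convergence of that flow in [17].
- Our Lyapunov function is the entropy of Horn and Jackson [18] for chemical reaction networks, applied to squared weights.
- Identifying a limit through Lagrange conditions follows [1, 19].
- The role of spikiness in nuclear norm completion was highlighted in [20].

## 3 Shallow and deep tensor factorization

Let $N\ge3$, $d\ge2$ and $X=\{1,\dots,d\}^N$. We regard an order $N$ tensor as a function on $X$. Given labels $b_x$ on a non-empty set $\Omega\subset X$, the training objective is
$$\phi(\theta)=\tfrac12\sum_{x\in\Omega}\big(f_\theta(x)-b_x\big)^2 .$$
A tensor that matches all labels is an *interpolant*.

The *shallow* (CP) factorization has weights $W^{(n)}\in\mathbb R^{d\times R}$, and computes
$$f_\theta(x)=\sum_{r=1}^R\prod_{n=1}^N W^{(n)}_{x_n,r}.$$

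A *deep* (hierarchical) factorization [12, 21] is specified by a rooted tree with leaves $1,\dots,N$. Each interior node $\nu$ has at least two children and a width $R_\nu\ge1$. Each leaf has width $d$. Every node carries a matrix $W^{(\nu)}\in\mathbb R^{R_\nu\times R_{\mathrm{pa}(\nu)}}$, where $\mathrm{pa}(\nu)$ is its parent and the matrix of the root has one column. The output is
$$f_\theta(x)=\sum_{(r_\nu)}\ \prod_\nu W^{(\nu)}_{r_\nu,\,r_{\mathrm{pa}(\nu)}} .$$
The sum ranges over channels $r_\nu\le R_\nu$ at the interior nodes, with $r_n=x_n$ at the leaves.

These models are shallow and deep convolutional arithmetic circuits [21]. With large enough widths they express every tensor, and our results hold for all widths.

We run gradient flow $\dot\theta=-\nabla\phi(\theta)$ from $\theta(0)=\alpha\xi$. It exists for all time, because $|\theta(t)-\theta(0)|^2\le t\,\phi(\theta(0))$. As in [1], we let $t\to\infty$ and then $\alpha\to0^+$. We take $\xi$ to have positive entries, for example independent and uniform on $[0,1]$. No balancedness is assumed, and no constraint is imposed during training.

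## 4 Implicit regularization minimizes rank first

### 4.1 The limit of gradient flow

We call inputs *independent* if their one-hot encodings in $\mathbb R^{Nd}$ are linearly independent. A *box* is a product set $B_1\times\dots\times B_N\subset X$.

**Definition 1.** The set $\Omega$ is *connected* if joining inputs that agree in some coordinate gives a connected graph. It is *extendable* if, for every box $B$ such that $\Omega\cap B$ is dependent and $\Omega\not\subset B$, some $x\in\Omega$ has $x_n\notin B_n$ for exactly one $n$.

Independent sets are trivially extendable. On such a set, *any* positive labels agree with a positive rank one tensor, since the equations for its log-factors are linear and independent.

**Theorem 1.** *Suppose the labels agree with some positive rank one tensor. Then there is a unique tensor*
$$f^\dagger=\operatorname{argmin}\big\{\|f\|_F:\ f\ge0,\ \operatorname{rank}f=1,\ f\text{ is an interpolant}\big\}.$$
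*Consider a shallow factorization with $\Omega$ connected, or a deep factorization with $\Omega$ extendable. For almost every positive $\xi$, gradient flow converges to zero loss for all sufficiently small $\alpha$, and*
$$\lim_{\alpha\to0^+}\ \lim_{t\to\infty}f_{\theta(t)}=f^\dagger .$$

*Proof sketch (for complete proof see Subappendix A.3).* Generically, a single rank one subnetwork leaves the origin first. It may initially fit just one example, and then pass through many long plateaus. An entropy function bounds its weights from above, and positivity of the labels pushes its small weights upward. We show that it absorbs all examples while the other weights are still of order $\alpha$. Once the loss is small, the remaining trajectory is short. The squared weights of the subnetwork move almost entirely within a fixed linear space, which identifies the limit. ∎

### 4.2 Recovery from $N+1$ examples

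From now on, $\Omega$ consists of the outcomes of $m$ i.i.d. uniform draws $x^1,\dots,x^m$ from $X$, labeled by a ground truth $f^*$.

**Corollary 1.** *There is $c>0$ such that the following holds for $d=2$, all large $N$, and $N+1\le m\le e^{cN}$. Let $f^*$ be any positive rank one tensor. With probability at least $1-e^{-cN}$ over the sample, every shallow or deep factorization satisfies*
$$\lim_{\alpha\to0^+}\lim_{t\to\infty}f_{\theta(t)}=f^*$$
*for almost every positive $\xi$.*

*Proof sketch (for complete proof see Subappendix A.4).* With this probability the sample is connected and extendable, and determines $f^*$ among non-negative rank one tensors. ∎

The count $N+1$ is the number of degrees of freedom of $f^*$.

Positivity of the initialization cannot simply be dropped. Under a sign-symmetric initialization, the probability of recovery is unchanged when $f^*$ is multiplied by a parity or by $-1$. The $2^{N+1}$ resulting targets cannot be distinguished with probability tending to one from $N+1$ examples, because a random square system over $\mathbb F_2$ is singular with constant probability.

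## 5 Norms need exponentially more examples

Write $\|g\|_p=(\mathbb E_x|g(x)|^p)^{1/p}$ for uniform $x\in X$. We measure test error by relative Frobenius distance,
$$\mathrm{err}(g)=\|g-f^*\|_2/\|f^*\|_2 .$$
The zero predictor has error $1$.

Let $\|\cdot\|$ be a quasi-norm on tensors with constant $\kappa$, meaning $\|g+h\|\le\kappa(\|g\|+\|h\|)$. Norms have $\kappa=1$. The quasi-norm of a sum of $m$ tensors is at most $\gamma:=\kappa^{\lceil\log_2m\rceil}$ times the sum of their quasi-norms. For $\Gamma\ge1$, a *$\Gamma$-minimizer* is an interpolant whose quasi-norm is at most $\Gamma$ times the infimum over interpolants.

### 5.1 Symmetric norms

We call $\|\cdot\|$ *symmetric* if it is unchanged by permuting the $d$ symbols in any one coordinate. Gradient flow from an i.i.d. initialization has this symmetry. So do the entrywise norms, the tensor nuclear and max norms, and the Schatten (quasi-)norms of matricizations.

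**Theorem 2.** *Let $f^*\ne0$ be any tensor, let $\mu=\|f^*\|_1/\|f^*\|_2$, and let $\epsilon\in(0,1)$. For any symmetric quasi-norm, with probability at least*
$$1-32\big(\gamma\,\Gamma\,m\,\mu/\epsilon^2\big)^2,$$
*every $\Gamma$-minimizer has error at least $1-\epsilon$.*

*Proof sketch (for complete proof see Subappendix A.5).* An accurate predictor must have a tall peak. Among tensors of comparable Frobenius norm with such a peak, take one of nearly minimal quasi-norm, and translate its peak to each training input. A combination of these translates with tiny coefficients interpolates the data. Its quasi-norm is much smaller than that of any accurate predictor. ∎

For a rank one tensor, $\mu$ is the product of the corresponding ratios for its factors. It is therefore exponentially small, with high probability, whenever the factor entries are i.i.d. from a fixed non-constant positive distribution. A concrete family, for $d=2$ and $\rho\in(0,1)$, is
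$$f_z(x)=\rho^{\,\mathrm{dist}(x,z)}\quad(z\in X),\qquad \mu=\bigg(\frac{1+\rho}{\sqrt{2(1+\rho^2)}}\bigg)^N. \tag{1}$$
Its order two analogue is proportional to $\left(\begin{smallmatrix}1/\rho&1\\1&\rho\end{smallmatrix}\right)$, the rank one solution of the perturbed problem in [3, Theorem 2].

**Corollary 2.** *Fix $\rho$ and $\kappa$. There is $c>0$ such that for large $N$, $N+1\le m\le e^{cN}$, any target $f_z$, and any symmetric quasi-norm with constant $\kappa$, both of the following hold with probability at least $1-e^{-cN}$:*

1. *Gradient flow recovers $f_z$ in the sense of Corollary 1.*
2. *Every $e^{cN}$-minimizer has error at least $1-e^{-cN}$.*

*Proof.* Combine Corollary 1 with Theorem 2, taking $\epsilon=1/\Gamma=e^{-cN}$ and using $\gamma\le\kappa\, m^{\log_2\kappa}$. ∎

### 5.2 Arbitrary norms

Without symmetry, a norm could be tailored to a single target. We therefore draw the target after the norm has been chosen.

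**Theorem 3.** *Fix $\rho$ and $\kappa$. There is $c>0$ such that the following hold for large $N$, $m\le e^{cN}$, and any quasi-norm with constant $\kappa$, when $f^*=f_z$ with $z$ uniform and independent of the sample.*

1. *With probability at least $1-e^{-cN}$, some interpolant $h$ satisfies*
$$\|h\|\le e^{-cN}\|f^*\|\quad\text{and}\quad\mathrm{err}(h)\ge1-e^{-cN}.$$
2. *Every rule that returns a $2$-minimizer has $\mathbb E[\mathrm{err}^2]\ge 1/(64m)$.*

*Proof sketch (for complete proof see Subappendix A.6).* For item 1, concentration of measure places each training input near the center of a target whose quasi-norm is at most $\|f^*\|$. These targets replace the translates used for Theorem 2. For item 2, minimizers typically have no tall peaks on the $1/(8m)$ fraction of inputs where peaks cost the most. ∎

Thus every norm prefers a useless interpolant, by an exponential factor, to the perfect one found by gradient flow. In particular, no error bound that holds for all interpolants and is non-decreasing in a fixed norm can certify this generalization.

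The next result shows that symmetry is needed in Theorem 2. An asymmetric norm can sacrifice a small part of the domain in order to encode a learning algorithm.

**Proposition 1.** *For $16N\le m\le2^{N/2}$ there is a norm with the following property. With probability $1-e^{-\Omega(N)}$ over the inputs, the squared error of its minimizer, averaged over the targets in Equation (1), is at most $32N/m$.*

The proof is in Subappendix A.7.

### 5.3 The norm of the weights

Minimizing the Euclidean norm of the weights induces a penalty on tensors whose quasi-norm constant can grow exponentially with $N$. The preceding bounds do not cover it for fixed $\rho$. Corollary 1, however, allows $\rho$ to depend on $N$, and this separates gradient flow from weight decay as well.

**Proposition 2.** *Let $f^*=f_z$ with $\rho=2^{-N}$, let $m\le e^{N/36}$, and consider a shallow factorization with $R\ge m$. With probability at least $1-e^{-N/36}$, every interpolating $\theta$ of minimal Euclidean norm has $\mathrm{err}(f_\theta)\ge1-2^{-N^2/4}$.*

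*Proof.* By Hoeffding's inequality, with the stated probability all training inputs are at distance at least $N/3$ from $z$. Each can then be fitted by its own component, using $N$ non-zero weights of size at most $\rho^{1/3}$. A minimal $\theta$ thus has $|\theta|^2\le mN\rho^{2/3}$. Applying the AM–GM inequality to each component gives $\|f_\theta\|_F\le(|\theta|^2/N)^{N/2}\le2^{-N^2/4}$, whereas $\|f_z\|_F\ge1$. ∎

## 6 Summary

For a class of deep non-linear networks, we identified the implicit regularization of gradient flow as minimization of rank, with Frobenius norm only breaking ties. This bias turns a problem that needs exponentially many examples under norm minimization into one that needs $N+1$. The conflict between rank and norms exposed in [3] can therefore decide whether a network generalizes at all.

Our analysis of gradient flow concerns positive initialization and data that admit a positive rank one fit. It is asymptotic in the initialization scale, and makes no claim about training time. The separation uses targets with a wide dynamic range. Signed data, higher ranks and quantitative rates remain open.

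## Appendix A: Deferred proofs

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm.

A *route* is a choice of one channel at each interior node. The shallow model has a single interior node, which carries no weights. The output $f_\theta(x)$ is a sum of monomials, one per route. Each monomial contains one entry of every weight matrix, so all have the same degree $D\ge3$. In the shallow model $D=N$.

The *local component* $(\nu,r)$ consists of row $r$ of $W^{(\nu)}$, if present, and column $r$ of the matrices of the children of $\nu$. Local components at the same node are disjoint. A monomial whose route uses channel $r$ at $\nu$ contains exactly $k_\nu$ weights of $(\nu,r)$, and none from the other local components at $\nu$. Here $k_\nu=N$ in the shallow model, and $k_\nu$ is the number of children plus one in the deep model. In both cases $k_\nu\ge3$.

If symbol $i$ never occurs in coordinate $n$ of a training input, row $i$ of $W^{(n)}$ does not affect $\phi$. It keeps its initial value, which vanishes with $\alpha$. We delete such rows in Subappendices A.2 and A.3.

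Given a route, write $\theta=(w,u)$, where $w\in\mathbb R^V$ lists the weights it uses. The set $V$ consists of the pairs $(n,i)$ occurring in $\Omega$ and, in the deep model, the interior nodes. The *off-route* weights $u$ are exactly those lying in some local component that the route does not choose.

We identify $x\in\Omega$ with the set $e\subset V$ of the $D$ weights in its monomial on the route, and write $w^e=\prod_{v\in e}w_v$. Let $A\in\{0,1\}^{\Omega\times V}$ be the incidence matrix of these sets. Rows of $A$ are linearly independent exactly when the corresponding inputs are independent. Finally, $w^2$ denotes the entrywise square of $w$.

### A.2 Useful lemmas

We use two published results.

**Fact 1** ([22, Theorem 2]). *For a polynomial $\phi$ and a bounded open ball, there is a continuous increasing function $\sigma$ with $\sigma(0)=0$ and the following property. Every arc of gradient flow in the ball along which $\phi$ drops by $\Delta$ has length at most $\sigma(\Delta)$. The lengths of all such arcs are uniformly bounded.*

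**Fact 2** ([23], and [24] applied to the time-one map). *Gradient ascent flow of a polynomial on the unit sphere converges to a critical point. For almost every starting point, the spherical Hessian at the limit has no positive eigenvalue.*

By the hypothesis of Theorem 1, we may fix a positive $a\in\mathbb R^V$ with $a^e=b_e$ for all $e$.

**Lemma 1.** *There is a unique positive $w^\dagger$ such that $(w^\dagger)^e=b_e$ for all $e$ and $(w^\dagger)^2\in\operatorname{range}(A^\top)$. The tensor it represents, with factor entries outside $V$ set to zero, is the unique minimizer $f^\dagger$.*

*Proof.* In the variables $y=\ln w$, these are the Lagrange conditions for minimizing the strictly convex function $|w|^2=\sum_v\exp(2y_v)$ subject to $Ay=\ln b$. The constraints are feasible. On a feasible sublevel set, each $w_v$ is bounded above, and hence bounded away from zero by the constraints. So there is a unique minimizer, and the conditions characterize it.

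A non-negative rank one interpolant has non-negative factors that are positive on $V$. Any non-zero factor entry outside $V$ strictly increases its Frobenius norm. If there is none and $w$ represents $f$, the AM–GM inequality gives $|w|^2\ge D\|f\|_F^{2/D}$. Equality holds after rescaling the $D$ factors to equal length, where interior weights count as factors of dimension one. Minimizing $|w|$ is therefore equivalent to minimizing $\|f\|_F$. ∎

**Lemma 2.** *Let $P(\theta)=\sum_{x\in\Omega}b_xf_\theta(x)$. For almost every positive $\xi$, the solution of $dz/ds=\nabla P(z)$, $z(0)=\xi$, is entrywise non-decreasing and blows up in finite time. Moreover, there is a route such that:*

- *all off-route weights stay bounded;*
- *some weight of the route tends to infinity, and in the deep model all its interior weights do.*

*Proof.* Monotonicity holds because $P$ has positive coefficients. Put $\hat z=z/|z|$ and change time by $d\tau=|z|^{D-2}ds$. By homogeneity,
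$$\frac{d\hat z}{d\tau}=\nabla P(\hat z)-DP(\hat z)\,\hat z,\qquad \frac{d\ln|z|}{d\tau}=DP(\hat z)\ge DP(\xi/|\xi|)>0 .$$
The first equation is gradient ascent on the sphere. By the second, $|z|$ grows at least exponentially in $\tau$, so $\tau=\infty$ corresponds to a finite value of $s$.

By Fact 2, for almost every $\xi$ we have $\hat z\to q$, where $\nabla P(q)=\lambda q$ with $\lambda=DP(q)>0$, and
$$\nabla^2P(q)[h,h]\le\lambda|h|^2\quad\text{for all }h\perp q. \tag{2}$$

Fix an interior node $\nu$ and put $k=k_\nu$. Write $P=\sum_rP_r$ according to the channel used at $\nu$, and let $q_r$ be the projection of $q$ on the local component $(\nu,r)$. Euler's identity gives $kP_r(q)=\lambda|q_r|^2$.

Suppose two of the $q_r$ are non-zero. Then there is a non-zero $h=\sum_rc_rq_r$ orthogonal to $q$. Since $P(q+th)=\sum_r(1+tc_r)^kP_r(q)$,
$$\nabla^2P(q)[h,h]=\sum_rk(k-1)c_r^2P_r(q)=(k-1)\lambda|h|^2 .$$
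This contradicts (2), because $k\ge3$.

As $P(q)>0$, exactly one $q_r$ is non-zero at each interior node. These choices define a route, and $q$ vanishes off it. Again because $P(q)>0$, all interior weights of the route are positive at $q$. This proves the second item.

Let $p$ be the Euclidean norm of an off-route local component $(\nu,r)$ of $z$. Then $p\,dp/ds=kP_r(z)\le Cp^3|z|^{D-3}$, that is,
$$\frac{d\ln p}{d\tau}\le C\,\frac p{|z|}.$$
The right-hand side tends to zero, while $d\ln|z|/d\tau$ is bounded below by a positive constant. Hence $p/|z|$ eventually decays exponentially in $\tau$. The right-hand side is then integrable, so $p$ is bounded. ∎

### A.3 Proof of Theorem 1

Fix $\xi$ and the route given by Lemma 2. We use a large parameter $K$, and then take $\alpha$ small depending on $K$. The constants $C,c>0$, and those in $O(\cdot)$, may depend on the data, the architecture and $\xi$. They do not depend on $K$ or $\alpha$.

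**Leaving the origin.** Write $\theta(t)=\alpha z_\alpha(\alpha^{D-2}t)$. Then
$$\frac{dz_\alpha}{ds}=\nabla P(z_\alpha)-\alpha^D\nabla Q(z_\alpha),\qquad Q(\theta)=\tfrac12\sum_{x\in\Omega}f_\theta(x)^2 .$$
As $\alpha\to0$, $z_\alpha$ converges to the solution in Lemma 2, uniformly on compact intervals before blow-up. So there are constants $0<c_0\le1\le U$ such that, for every $K$ and all small $\alpha$, the following hold at some time $t_0$:

- Every off-route weight has absolute value at most $U\alpha$.
- $c_0\alpha\le w_v\le C_K\alpha$ for all $v$, where $C_K$ is independent of $\alpha$.
- $w_v\ge K\alpha$ for some $v$, and in the deep model for every interior $v$.

**The entropy.** Define
$$H(w)=\sum_{v\in V}\Big(w_v^2\ln\frac{w_v}{a_v}-\frac{w_v^2}2+\frac{a_v^2}2\Big),\qquad \frac{\partial H}{\partial w_v}=2w_v\ln\frac{w_v}{a_v}.$$
This function is continuous and non-negative on $w\ge0$, and has bounded sublevel sets. Let $H_0=H(0)$, and choose $M\ge1$ bounding all coordinates on $\{H\le H_0+2\}$. Put
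$$\beta=\min_eb_e,\qquad\delta=\min\{1,\ \beta/(4M^{D-1})\}.$$
For small $\alpha$, we have $H(w(t_0))\le H_0+\frac12$ and $w_v(t_0)<\delta$ for all $v$.

Let $I$ be the maximal interval starting at $t_0$ on which
$$\max_j|u_j|<2U\alpha,\qquad H(w)<H_0+2,\qquad w_v>\tfrac12w_v(t_0)\ \text{ for all }v. \tag{3}$$
On $I$ the trajectory lies in a bounded set that is independent of $K$ and $\alpha\le1$. We apply Fact 1 to a ball containing the closed $1$-neighborhood of this set. In particular, $\int_I|\dot w|\,dt\le C$.

Set $J_e=(b_e-f_\theta(e))\,w^e$. We claim that on $I$,
$$f_\theta(e)=w^e+O(\alpha^N),\qquad w_v\dot w_v=\sum_{e\ni v}J_e\qquad\text{(shallow)}, \tag{4}$$
$$f_\theta(e)=w^e\big(1+O(1/K)\big),\qquad w_v\dot w_v=\sum_{e\ni v}J_e\big(1+O(1/K)\big)\qquad\text{(deep)}. \tag{5}$$

Equation (4) is immediate. For (5), any other route differs from ours at some interior node. Its monomial is therefore obtained from $w^e$ by replacing at least three factors, at least one of them interior, with off-route weights. By (3), each replacement multiplies the absolute value by at most $4U/c_0$, and an interior replacement by at most $4U/K$. Thus both $f_\theta(e)$ and $w_v\,\partial f_\theta(e)/\partial w_v$, for $v\in e$, equal $w^e(1+O(1/K))$. The derivative vanishes for $v\notin e$. This proves (5).

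If $w_v\le\delta$, every $e\ni v$ has $w^e\le\beta/4$. For large $K$ and small $\alpha$, it follows that $f_\theta(e)\le\beta/2$. Hence, in both models,
$$w_v\le\delta,\ v\in e\quad\Longrightarrow\quad w_v\dot w_v\ge\tfrac12J_e\ge\tfrac14\beta w^e>0. \tag{6}$$
So $\min\{w_v,\delta\}$ is non-decreasing on $I$. In particular, $w_v\ge w_v(t_0)$, and the third condition in (3) cannot be the first to fail.

We prove the following statement separately for the two models.

**Claim.** *For every $\epsilon>0$ and all sufficiently small $\alpha$, there is a time at which*
$$w\in[\delta,M]^V,\qquad\max_j|u_j|\le2U\alpha,\qquad\phi\le\epsilon,\qquad\operatorname{dist}\big(w^2,\operatorname{range}A^\top\big)\le\epsilon .$$

#### A.3.1 Proof of the claim for the shallow model

On $I$ we have $|\dot u|\le C\alpha^{N-1}$. By (4) and the identity $a^e=b_e$,
$$\dot H=2\sum_eJ_e\ln\frac{w^e}{b_e}\le-2\sum_ew^e(w^e-b_e)\ln\frac{w^e}{b_e}+C\alpha^N. \tag{7}$$
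Every term of the last sum is non-negative. So for some $\eta>0$ independent of $K$ and $\alpha$, and all small $\alpha$, the interval $I$ contains $[t_0,\,t_0+2\eta\alpha^{2-N}]$.

We show that all weights of the route reach $\delta$ in the first half of this interval. Suppose that at time $t'$, some weight in $e$ is at least $K\alpha$. Put $y(t)=\frac\beta2\int_{t'}^tw^e$. By (6), as long as $y\le\delta^2$, every $v\in e$ satisfies $w_v^2\ge y$. Consequently,
$$\dot y\ge\tfrac\beta2\max\{K^2\alpha^2,y\}^{1/2}\max\{c_0^2\alpha^2,y\}^{(N-1)/2}.$$
All weights in $e$ therefore reach $\delta$ within time $\alpha^{2-N}T_K$, where
$$T_K=\frac2\beta\int_0^\infty\frac{dy}{\max\{K^2,y\}^{1/2}\max\{c_0^2,y\}^{(N-1)/2}}.$$
Since $N\ge3$, dominated convergence gives $T_K\to0$ as $K\to\infty$. Fix $K$ with $|\Omega|T_K\le\eta$.

At time $t_0$, some $e$ contains a weight of size at least $K\alpha$. Once all its weights reach $\delta\ge K\alpha$, the argument applies to every input adjacent to it. By connectedness, all weights reach $\delta$ by time $t_0+\eta\alpha^{2-N}$.

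During the second half of the interval we thus have $w\in[\delta,M]^V$, and (7) gives
$$\dot H\le-c\sum_e(w^e-b_e)^2+C\alpha^N .$$
Because $0\le H\le H_0+2$, at some time in this half the sum is $O(\alpha^{N-2})$. So is $\phi$. Finally, (4) gives $w^2-w(t_0)^2\in\operatorname{range}A^\top$, and $w(t_0)\to0$ as $\alpha\to0$. ∎

#### A.3.2 Proof of the claim for the deep model

The set $S(t)=\{v:w_v(t)\ge\delta\}$ can only grow on $I$. Let $t_1$ be the first time in $I$ at which $S=V$, with $t_1=\infty$ if there is none. Put $t_2=t_1+\sqrt K$ and $I'=I\cap[t_0,t_2]$.

**Step 1: $\int_{I'}|J|\,dt\le C\sqrt K$.** By (6), the integral of $|J_e|$ over the times when $e\not\subset S$ is at most
$$\sum_{v\in e}\int_{\{w_v<\delta\}}2w_v\dot w_v\,dt\le D\delta^2 .$$
It remains to treat the set $E=\{e:e\subset S\}$. There are at most $|V|+1$ phases during which $S$ is constant, and each is of one of three kinds.

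- *$S\ne V$ and $E$ is independent.* The corresponding rows of $A$ are independent. For large $K$, (5) then gives $|J_E|\le C(|\dot w|+|J_{\Omega\setminus E}|)$. Both terms on the right have bounded integrals.
- *$S\ne V$ and $E$ is dependent.* Then $S$ contains all interior nodes. Its other elements define a box $B$ with $\Omega\cap B=E$ and $\Omega\not\subset B$. By extendability, some $e$ has exactly one element $v$ outside $S$. By (6), $\dot w_v\ge\beta\delta^{D-1}/4$, so the phase has duration at most $C$. Also $|J|\le C$ on $I$.
- *$S=V$.* This phase has duration at most $\sqrt K$, and $|J|\le C$.

Summing over phases proves the bound.

**Step 2: the entropy stays bounded.** By both parts of (5),
$$\dot H\le2\sum_eJ_e\ln\frac{f_\theta(e)}{b_e}+\frac CK\sum_e\sum_{v\in e}|J_e|\Big(1+\Big|\ln\frac{w_v}{a_v}\Big|\Big). \tag{8}$$
Every term of the first sum is non-positive. Consider a term of the double sum. By (6), its integral over the times when $w_v<\delta$ is at most $2\int_0^\delta y\,(1+|\ln(y/a_v)|)\,dy\le C$. At other times the logarithm is bounded, and Step 1 applies. The last term of (8) therefore integrates to at most $C/\sqrt K$. For large $K$, we obtain $H\le H_0+1$ on $I'$.

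**Step 3: off-route weights barely move.** Differentiate a monomial of $f_\theta(e)$ with respect to an off-route weight that it contains. The result is $w^e$ times $j-1$ off-route weights, divided by $j\ge3$ weights of the route, at least one of which is interior.

Let $\underline w=\min_{v\in e}w_v$. Every interior weight is at least $\max\{K\alpha,\underline w\}$. Bounding $j-3$ of the ratios by a constant, the derivative has absolute value at most
$$\frac{C\alpha^2w^e}{\underline w^2\max\{K\alpha,\underline w\}} .$$
Hence
$$|\dot u|\le C\alpha^2\sum_e\sum_{v\in e}\frac{|J_e|}{w_v^2\max\{K\alpha,w_v\}}.$$
Using (6) while $w_v<\delta$, and Step 1 afterwards,
$$\int_{I'}|\dot u|\,dt\le C\alpha^2\int_{c_0\alpha}^\infty\frac{dy}{y\max\{K\alpha,y\}}+C\alpha^2\sqrt K=C\alpha\,\frac{1+\ln(K/c_0)}K+C\alpha^2\sqrt K .$$
For large $K$ and then small $\alpha$, this is at most $U\alpha/2$.

**Step 4: the loss becomes small.** By Steps 2 and 3, all conditions in (3) hold with a margin on $I'$. So $I$ cannot end at a finite time that is at most $t_2$. By (6), a weight below $\delta$ grows at rate at least $\beta(c_0\alpha)^{D-1}/4$, so $t_1$ is finite.

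On $[t_1,t_2]$, the quantities $w^e$ and $f_\theta(e)$ lie between positive constants. The first sum in (8) is then at most $-c\phi$. Integrating (8), and using that $\phi$ is non-increasing, gives $\phi(\theta(t_2))\le C/\sqrt K$. Finally, (5) and Step 1 show that $w(t_2)^2-w(t_0)^2$ is within $C/\sqrt K$ of $\operatorname{range}A^\top$. Taking $K$ large and then $\alpha$ small proves the claim. ∎

#### A.3.3 Completing the proof

A polynomial has finitely many critical values. Take $\epsilon$ smaller than every positive critical value of $\phi$, and such that $\sigma(\epsilon)<1$.

By Fact 1, the trajectory after the time in the claim has length at most $\sigma(\epsilon)$ for as long as it stays in the ball. It therefore never leaves the ball, and converges to a critical point. The loss there is at most $\epsilon$, and hence is zero.

As $\epsilon,\alpha\to0$, compactness and Lemma 1 show that the points described in the claim converge to $(w^\dagger,0)$. Since $\sigma(\epsilon)\to0$, so do the limits of the trajectories. The tensor represented by $(w^\dagger,0)$ is $f^\dagger$. ∎

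### A.4 Proof of Corollary 1

Identify $X$ with $\{\pm1\}^N$. Inputs are independent exactly when the vectors $(1,x)$ are linearly independent.

Multiplying each of the first $N+1$ such vectors by a random sign gives a square matrix of i.i.d. uniform signs. By [25], it is singular with probability $(\frac12+o(1))^N$. Suppose it is non-singular. Then both symbols occur in every coordinate, so any non-negative rank one interpolant is positive. Its logarithm is affine in $x$, and is thus determined by the sample. This gives $f^\dagger=f^*$. Moreover, $\Omega$ is connected, since it has at least three points and only antipodal points are non-adjacent.

For extendability, let $j=\lceil\log_2(2m/N)\rceil$. For small $c$ and large $N$ we have $j\le2cN\le N/8$. Consider a subcube with $j$ fixed coordinates. The number of sample points in it is binomial with mean in $(N/4,N/2]$. It lies between $1$ and $3N/4$ except with probability $e^{-\Omega(N)}$.

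Given their number, these points are i.i.d. uniform in the subcube. An affine space of dimension $k$ contains at most $2^k$ cube vertices. So at most $3N/4$ such points are dependent with probability at most $N2^{-N/8}$.

There are $\binom Nj2^j$ such subcubes. For small $c$, a union bound shows that with probability $1-e^{-\Omega(N)}$, each meets $\Omega$ in a non-empty independent set.

On this event, let $B\ne X$ be a box with $\Omega\cap B$ dependent. It is a subcube with at least one and fewer than $j$ fixed coordinates. Flipping one of them gives a subcube that contains a sample point. That point has exactly one coordinate outside $B$. Thus $\Omega$ is extendable, and Theorem 1 applies to both models. ∎

### A.5 Proof of Theorem 2

Normalize $\|f^*\|_2=1$, and put $\Lambda=\epsilon^2/\mu$. Since $\mathbb E_x\min\{|f^*(x)|,\Lambda\}^2\le\Lambda\mu=\epsilon^2$,
$$\big\|(|f^*|-\Lambda)_+\big\|_2\ge1-\epsilon. \tag{9}$$
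For any quasi-norm, symmetric or not, define the cost of a peak at $x$ by
$$\tau(x)=\inf\{\|g\|:\ \|g\|_2\le2,\ |g(x)|\ge\Lambda\}.$$
By (9), a suitable translate of $f^*$ is feasible, so $\tau(x)<\infty$. A quasi-norm on a finite-dimensional space is equivalent to the Euclidean norm, so $\tau(x)>0$.

**Lemma 3.** *With probability at least $1-32(\gamma\Gamma m/\Lambda)^2$, every $\Gamma$-minimizer $g$ satisfies $\|g\|<\max_k\tau(x^k)$.*

*Proof.* Before sampling, fix for each $x$ a feasible $g_x$ with $\|g_x\|\le2\tau(x)$. Let $G_{jk}=g_{x^k}(x^j)$, and let $E$ be the off-diagonal part of $G$. Independence of the draws gives $\mathbb E\|E\|_F^2\le4m^2$. The label vector $b=(f^*(x^k))_k$ has $\mathbb E|b|^2=m$. By Markov's inequality, with the stated probability,
$$\|E\|_F\le\frac\Lambda2\qquad\text{and}\qquad|b|<\frac{\Lambda}{4\gamma\Gamma\sqrt m}.$$
The diagonal entries of $G$ have absolute value at least $\Lambda$, so its smallest singular value is at least $\Lambda/2$. Thus $y=G^{-1}b$ satisfies $\sum_k|y_k|\le2\sqrt m\,|b|/\Lambda<1/(2\gamma\Gamma)$. The tensor $h=\sum_ky_kg_{x^k}$ is an interpolant, and
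$$\|h\|\le\gamma\sum_k2|y_k|\,\tau(x^k)<\frac1\Gamma\max_k\tau(x^k).$$
Every $\Gamma$-minimizer has quasi-norm at most $\Gamma\|h\|$. ∎

For a symmetric quasi-norm, $\tau$ is constant. On the event of Lemma 3, a $\Gamma$-minimizer $g$ therefore satisfies either $\|g\|_2>2$, or $|g|<\Lambda$ everywhere. In the first case its error exceeds $1$. In the second, its error is at least $1-\epsilon$ by (9). ∎

### A.6 Proof of Theorem 3

**Item 1.** Put $\bar\rho=(1+\rho)/2$, so that $\mathbb E_xf_z(x)=\bar\rho^N$. Define $\eta>0$ by $\rho^\eta=\bar\rho^{1/2}$, and let $p=e^{-\eta^2N/2}$. Let $Z$ consist of the $\lceil p2^N\rceil$ centers whose targets have the smallest quasi-norms. For each $k$, let $z^k$ be a point of $Z$ nearest to $x^k$, chosen by a fixed rule.

The bounded differences inequality [26] gives
$$\Pr(Y)\Pr(Y')\le e^{-\mathrm{dist}(Y,Y')^2/N}$$
for subsets $Y,Y'$ of the cube. Hence $\Pr(\mathrm{dist}(x^k,Z)>\eta N)\le p$.

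Let $G_{jk}=f_{z^k}(x^j)$ and $b_j=f_z(x^j)$. The sum $\Sigma=\sum_{j\ne k}G_{jk}+\sum_jb_j$ has mean $m^2\bar\rho^N$. So, except with probability at most $(m+1)p+2^{-N}+m^2\bar\rho^{N/4}$,
$$z\notin Z,\qquad G_{kk}\ge\bar\rho^{N/2}\ \text{ for all }k,\qquad\Sigma\le\bar\rho^{3N/4}.$$
For large $N$, these bounds imply $\sum_j|(Gy)_j|\ge\frac12\bar\rho^{N/2}\sum_k|y_k|$ for every $y$. Thus $G$ is invertible, and $y=G^{-1}b$ has $\sum_k|y_k|\le2\bar\rho^{N/4}$.

The tensor $h=\sum_ky_kf_{z^k}$ is an interpolant. Because $z\notin Z$, we have $\|f_{z^k}\|\le\|f_z\|$ for all $k$. All targets have the same Frobenius norm. Therefore
$$\|h\|\le2\gamma\bar\rho^{N/4}\|f_z\|,\qquad\|h\|_2\le2\bar\rho^{N/4}\|f_z\|_2 .$$
Since $\gamma\le\kappa\,m^{\log_2\kappa}$, taking $c$ small completes the proof.

**Item 2.** Rescale all targets to have $\|f_z\|_2=1$. Use Subappendix A.5 with $\epsilon=\frac12$ and $\Gamma=2$. Neither $\Lambda$ nor $\tau$ depends on $z$. For small $c$ and large $N$, the failure probability in Lemma 3 is at most $\frac14$, and $2^N\ge8m$.

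Let $B$ consist of the $\lceil2^N/(8m)\rceil$ inputs with the largest values of $\tau$. The sample avoids $B$ with probability at least $\frac34$. So for each $z$, with probability at least $\frac12$, every $2$-minimizer $g$ has $\|g\|<\min_B\tau$. Then either $\|g\|_2>2$, or $|g|<\Lambda$ on $B$. In both cases,
$$\mathrm{err}(g)^2\ge\mathbb E_x\big[\mathbf 1_B(x)\,(f_z(x)-\Lambda)_+^2\big].$$
By (9) and the identity $f_z(x)=f_x(z)$, the average of the right-hand side over $z$ is at least $\frac1{8m}\cdot\frac14$. Multiplying by $\frac12$ gives the result. ∎

### A.7 Proof of Proposition 1

Let $j=\lfloor\log_2(m/(8N))\rfloor$, so that $1\le j\le N/2$. Let $B$ be the union of two subcubes, one fixing the first $j$ coordinates and the other fixing the last $j$. It covers at most a $32N/m$ fraction of $X$.

Call $S\subset B$ *spanning* if its intersection with each subcube affinely spans that subcube. Each subcube receives at least $2N$ sample points with probability $1-e^{-\Omega(N)}$. That many points fail to span it over $\mathbb F_2$ with probability at most $2^{1-N}$, and spanning over $\mathbb F_2$ implies spanning over $\mathbb R$. Hence $\Omega\cap B$ is spanning with probability $1-e^{-\Omega(N)}$. For spanning $S$, the restriction $f_z|_S$ determines $z$ even when known only up to scale, because every coordinate is free in one of the subcubes.

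Take as atoms the indicators of single inputs, together with the tensors
$$f_z\mathbf 1_{S\cup B^c}\big/\|f_z\mathbf 1_S\|_F\qquad(z\in X,\ S\text{ spanning}).$$
Let $\|g\|$ be the least sum of absolute coefficients in an expansion of $g$ in atoms. This is a norm. Each atom has Frobenius norm at most one on $B$, so $\|g\|\ge\|g\mathbf 1_B\|_F$. Equality requires that every atom in an optimal expansion restrict on $B$ to a non-zero multiple of $g\mathbf 1_B$.

Suppose $S=\Omega\cap B$ is spanning. Every interpolant then satisfies
$$\|g\|\ge\|g\mathbf 1_B\|_F\ge\|f_z\mathbf 1_S\|_F ,$$
and $f_z\mathbf 1_{S\cup B^c}$ attains equality. Any minimizer thus restricts to $f_z\mathbf 1_S$ on $B$, and can use only the atom indexed by $(z,S)$. The minimizer is therefore unique and equals $f_z\mathbf 1_{S\cup B^c}$. Its squared error is at most $\|f_z\mathbf 1_B\|_2^2/\|f_z\|_2^2$, whose average over $z$ is $|B|/2^N\le32N/m$. ∎
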